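\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Strongest Ordinal and Date-Neutral Pareto Axiom for Monotone Anonymous Social Welfare Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
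\maketitle

\begin{abstract}
Dubey and Laguzzi showed that a real-valued social welfare function (SWF) on infinite utility streams can satisfy anonymity and almost weak Pareto exactly when the set $Y\subset\R$ of one-period utilities contains no order-isomorphic copy of the integers.
We settle the existence of monotone anonymous SWFs for every domain $Y\subset\R$ and every Pareto axiom that is invariant under permutations of dates and increasing relabellings of utility levels.
Each domain has a strongest attainable axiom of this kind, whose form depends only on whether $Y$ is countable.
It is satisfied by an explicit, strongly anonymous and stationary SWF, and it is strictly stronger than almost weak Pareto on every non-trivial domain where the latter is attainable.
Two further results do not assume monotonicity.
If $Y$ is infinite, an anonymous SWF can respond to every improvement that benefits all members of a given coalition only if that coalition is cofinite.
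Almost weak Pareto can be combined with anonymity and sensitivity to all finite improvements if and only if $Y$ embeds in the order $\omega+1+\omega^{\ast}$.

\noindent\emph{Keywords:} \texttt{Anonymity,} \texttt{Almost weak Pareto,} \texttt{Extremal Pareto,} \texttt{Social welfare function.}

\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{D60,} \texttt{D70,} \texttt{D90.}
\end{abstract}

\newpage
\section{Introduction}

A planner who assigns a number to each infinite utility stream, and who treats generations equally, has to overlook some Pareto improvements.
Equal treatment is usually expressed by finite anonymity (AN, henceforth), and the numerical evaluation is called a social welfare function (SWF, henceforth).
How much efficiency has to be given up depends on the set $Y\subset\R$ of utility levels available to a generation.

Much of the literature has examined this trade-off one axiom at a time.
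As soon as $Y$ has two elements, an anonymous SWF can satisfy neither strong Pareto \citep{basu2003} nor infinite Pareto \citep{crespo2009}.
Lower asymptotic Pareto \citep{petri2019} and asymptotic density-one Pareto \citep{dlr2021} are attainable exactly on finite domains.
For weak Pareto (WP, henceforth), \citet{dubeymitra2011} found the exact condition to be that $Y$ contain no order-isomorphic copy of the integers.
\citet{dl2026} recently proved that the same condition governs almost weak Pareto (AWP, henceforth), which requires sensitivity to every improvement that benefits all but finitely many generations.
Their SWF is also monotone, strongly anonymous and stationary.

It is natural to ask whether AWP can be strengthened in turn, and whether the process of strengthening has an end.
The closest work on this question is \citet{akz2022}.
They study how sensitive a ranking can be under \emph{strong} anonymity and auxiliary axioms that include continuity, and they single out gains to generations below the limit inferior of the stream.
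\citet{dlr2026} construct a stationary SWF on $[0,1]^{\N}$ with this sensitivity.
These results do not bound the sensitivity of a SWF that is only finitely anonymous and need not be continuous or measurable.

We obtain the exact bound for all Pareto axioms that are \emph{invariant}, meaning unaffected by permutations of dates and by increasing relabellings of utility levels.
Strong Pareto, infinite Pareto, AWP and WP are of this kind.
Invariance is a property of the axiom; in contrast to \citet{chambers2009}, we impose no ordinal invariance on the SWF.
Call an improvement \emph{extremal} if some beneficiary ends above the initial utility of all but finitely many generations, or starts below the final utility of all but finitely many generations.
We prove (see Theorem \ref{T1}) that, for countable $Y$, an invariant axiom is satisfied by some monotone anonymous SWF if and only if it concerns extremal improvements only.
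For uncountable $Y$ the same holds with a slightly smaller, equally explicit class of improvements.
Monotonicity can be dropped when the axiom is preserved under enlarging the improvement, as the four axioms just named are.
The characterizations of \citet{dubeymitra2011} and \citet{dl2026} are special cases, and wherever AWP is attainable and $|Y|\ge2$, a strictly stronger axiom is attainable too (see Corollary \ref{C1}).

We then consider axioms that refer only to the set of beneficiaries.
For infinite $Y$, we treat every family of coalitions whose gains are required to count, with no invariance or monotonicity assumption (see Theorem \ref{T2}).
A single coalition with infinite complement already rules out an anonymous SWF, and makes every anonymous social welfare order respecting it non-constructive.
This extends the impossibility results of \citet{petri2019} and \citet{dlr2021}.
Finally, again without monotonicity, we classify the axioms that depend only on how many generations gain and how many do not (see Theorem \ref{T3}).
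A new domain restriction appears there: sensitivity to finite improvements can be added to AN and AWP if and only if $Y$ embeds in $\omega+1+\omega^{\ast}$.

The existence half of Theorem \ref{T1} uses the lexicographic comparison of threshold counts due to \citet{dl2026} and \citet{dlr2026}.
Our contribution to that theorem is to identify the two axioms and to prove the converse.
From an arbitrary improvement outside the relevant class, we build uncountably many rearranged and relabelled copies that dominate one another up to finite permutations.
A two-parameter version of the counting argument of \citet{basu2003} then shows that one of the copies must be overlooked.

Section \ref{sec:2} fixes notation and states the axioms.
Section \ref{sec:3} presents the three characterizations, and Section \ref{sec:4} summarizes them.
The converse half of Theorem \ref{T1} is proved in Appendix \ref{app}.

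\section{Preliminaries and definitions}
\label{sec:2}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$.
Finite sets count as countable, and \emph{almost all} means all but finitely many.
The domain is a non-empty set $Y\subset\R$, and $X=Y^{\N}$ is the set of utility streams.
The relation $x\ge y$ is coordinatewise.
For a permutation $\pi$ of $\N$, put $x_\pi=(x_{\pi(1)},x_{\pi(2)},\dots)$; the permutation is \emph{finite} if it fixes almost all dates.
Maps defined on utility levels act on streams coordinatewise.
A SWF is a map $W:X\to\R$, and a social welfare order (SWO) is a complete and transitive relation $\succcurlyeq$ on $X$, with strict part $\succ$.

\subsection{Domain Types}

A \emph{copy of $\Z$} is a subset of $\R$ order-isomorphic to the integers.
A non-empty set of reals with neither a first nor a last element contains such a copy.
We say that $Y$ \emph{embeds in $\omega+1+\omega^{\ast}$} if there is a strictly increasing map from $Y$ into
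\[
Y_0=\{-1/k:k\in\N\}\cup\{0\}\cup\{1/k:k\in\N\}.
\]
We need three facts about ordered sets. The first two are standard; the nested intervals in the second are used in the same way by \citet[Lemma 1]{dlr2026}.

\begin{lemma}
\label{L1}
Every uncountable $Y\subset\R$ has a subset order-isomorphic to a set $\widetilde Y\subset\R$ that contains $\Q$ and has uncountably many points in every non-empty open interval.
In particular, $Y$ contains a copy of $\Z$.
\end{lemma}

\begin{proof}
For $d\in\Q$, consider the points $z\in Y$ with $z>d$ and $Y\cap(d,z)$ countable.
They form a countable set, since this set has a countable cofinal subset.
The same holds on the other side of $d$.
After removing these points for all $d\in\Q$, we are left with an uncountable set $Z$ such that each one-sided neighborhood of a point of $Z$ contains uncountably many points of $Z$.

Let $Q$ be a countable dense subset of $Z$.
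It has points between, above and below any two points of $Z$.
By Cantor's theorem there is an order isomorphism $f:Q\to\Q$.
The formula $f(z)=\sup\{f(q):q\in Q,\ q\le z\}$ extends it to a strictly increasing map $Z\to\R$, and $\widetilde Y=f(Z)$ is as required.
\end{proof}

\begin{lemma}
\label{L2}
If $C$ is a non-empty countable linearly ordered set, then the lexicographic orders on $C\times[0,1]$ and on $C^{\N}$ admit strictly increasing maps into $[0,1]$.
\end{lemma}

\begin{proof}
Enumerate $C$ without repetitions and give its $k$-th element the weight $2^{-k}$.
Writing $w(c)$ for the weight of $c$, put
\[
f_c(u)=\sum_{c'<c}w(c')+\tfrac12w(c)u,\qquad u\in[0,1].
\]
The intervals $f_c([0,1])\subset[0,1]$ are disjoint and are ordered as $C$ is.
Hence the maps $(c,u)\mapsto f_c(u)$ and $(c_1,c_2,\dots)\mapsto\lim_n f_{c_1}\circ\dots\circ f_{c_n}(0)$ are strictly increasing.
\end{proof}

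\begin{lemma}
\label{L3}
Let $A,A'\subset\R$ be uncountable, and let real numbers $\alpha_\theta\le\beta_\theta$ be given for $\theta\in A\times A'$.
Suppose that $\beta_{(\rho,r)}\le\alpha_{(\sigma,s)}$ whenever $\rho<\sigma$ and $r<s$.
Then $\alpha_\theta=\beta_\theta$ for some $\theta$.
In particular, there are no reals $\alpha_r<\beta_r$, $r\in(0,1)$, with $\beta_r\le\alpha_s$ for all $r<s$.
\end{lemma}

\begin{proof}
Otherwise choose a rational $\gamma_\theta\in(\alpha_\theta,\beta_\theta)$ for each $\theta$.
For each $\rho\in A$ there are $r_\rho<s_\rho$ in $A'$ with $\gamma_{(\rho,r_\rho)}=\gamma_{(\rho,s_\rho)}$.
Attach to $\rho$ this common value and a rational in $(r_\rho,s_\rho)$.
Some $\rho<\sigma$ receive the same two rationals.
Then $r_\rho<s_\sigma$, so
\[
\gamma_{(\rho,r_\rho)}<\beta_{(\rho,r_\rho)}\le\alpha_{(\sigma,s_\sigma)}<\gamma_{(\sigma,s_\sigma)},
\]
although the outer terms are equal.
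The last assertion is the case in which nothing depends on the first parameter.
\end{proof}

\subsection{Equity and Efficiency Axioms}

\begin{definition}[Anonymity, monotonicity, stationarity]
A SWF $W$ satisfies AN if $W(x_\pi)=W(x)$ for all $x$ and all finite permutations $\pi$, and \emph{strong anonymity} if this holds for all permutations.
It is \emph{monotone} if $x\ge y$ implies $W(x)\ge W(y)$.
It is \emph{stationary} if $W(a,x)\ge W(a,y)\iff W(x)\ge W(y)$ for all $a\in Y$ and $x,y\in X$.
\end{definition}

An \emph{improvement} is a pair $(x,y)\in X\times X$ with $x\ge y$ and $x\ne y$.
Its sets of \emph{beneficiaries} and of \emph{levels} are
\[
B(x,y)=\{i\in\N:x_i>y_i\},\qquad V(x,y)=\{x_i:i\in\N\}\cup\{y_i:i\in\N\}.
\]
A \emph{copy} of $(x,y)$ is an improvement $(\phi(x_\pi),\phi(y_\pi))$, where $\pi$ is any permutation of $\N$ and $\phi:V(x,y)\to Y$ is strictly increasing.

\begin{definition}[Pareto axioms]
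A \emph{Pareto axiom} is a set $\cR$ of improvements.
A SWF $W$ satisfies $\cR$ if $W(x)>W(y)$ for all $(x,y)\in\cR$.
The axiom is \emph{invariant} if it contains all copies of its members.
It is \emph{upward closed} if $(x,y)\in\cR$, $x'\ge x$ and $y\ge y'$ imply $(x',y')\in\cR$.
\end{definition}

Larger sets are stronger axioms.
Strong Pareto is the set of all improvements.
Infinite Pareto, AWP and WP consist of the improvements for which $B(x,y)$ is, respectively, infinite, cofinite and equal to $\N$.
All four are invariant and upward closed.
\emph{Finite Pareto} consists of the improvements with finitely many beneficiaries.
For a SWO, AN and the Pareto axioms are read as requirements of indifference and of strict preference.

\begin{definition}[Extremal Pareto]
Extremal Pareto (EP) is the set of improvements $(x,y)$ for which there is $i\in B(x,y)$ such that
\[
y_j<x_i\ \text{ for almost all }j,\qquad\text{or}\qquad x_j>y_i\ \text{ for almost all }j.
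\]
\end{definition}

\begin{definition}[Threshold Pareto]
Threshold Pareto (TP) is the set of improvements $(x,y)$ for which there are $i\in B(x,y)$ and $a\in V(x,y)$ such that
\[
y_j\le a<x_i\ \text{ for almost all }j,\qquad\text{or}\qquad x_j\ge a>y_i\ \text{ for almost all }j.
\]
\end{definition}

Both axioms are invariant, and $\mathrm{TP}\subset\mathrm{EP}$.
On $Y=[0,1]$, the pair
\begin{equation}
\label{E1}
x=\left(1,0,\tfrac12,0,\tfrac23,0,\tfrac34,\dots\right),\qquad
y=\left(0,0,\tfrac12,0,\tfrac23,0,\tfrac34,\dots\right)
\end{equation}
belongs to EP but not to TP.
We put
\[
\cR_Y=\begin{cases}\mathrm{EP}&\text{if $Y$ is countable},\\ \mathrm{TP}&\text{if $Y$ is uncountable}.\end{cases}
\]

\section{SWF satisfying Anonymity and a Pareto Axiom}
\label{sec:3}

We first show that $\cR_Y$ is the strongest invariant axiom that a monotone anonymous SWF can satisfy.
The second subsection drops invariance and studies axioms given by coalitions.
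The third studies axioms given by the numbers of beneficiaries and non-beneficiaries.

\subsection{SWF for invariant Pareto axioms}

\begin{proposition}
\label{P1}
For every non-empty $Y\subset\R$ there is a monotone, strongly anonymous and stationary SWF $W^{\ast}:X\to[0,1]$ satisfying $\cR_Y$.
\end{proposition}

\begin{proof}
Let $d_1,d_2,\dots$ enumerate $\Q\cup Y$ if $Y$ is countable, and $\Q$ otherwise.
Let $C=\Z\cup\{-\infty,\infty\}$, and define a profile $p(x)\in C^{\N}$ by
\[
p_{2k-1}(x)=|\{t:x_t\ge d_k\}|,\qquad p_{2k}(x)=-|\{t:x_t\le d_k\}|.
\]
Put $W^{\ast}(x)=\Phi(p(x))$, where $\Phi:C^{\N}\to[0,1]$ is given by Lemma \ref{L2}.

Permutations do not change the profile, so $W^{\ast}$ is strongly anonymous.
The profile of $(a,x)$ is obtained from that of $x$ by adding a sequence of integers that depends only on $a$.
Since adding an integer is an order automorphism of $C$, stationarity follows.
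If $x\ge y$, then $p(x)\ge p(y)$ in every coordinate.
Hence $W^{\ast}(x)\ge W^{\ast}(y)$, with strict inequality if the profiles differ.

Let $(x,y)\in\cR_Y$, and suppose that the first alternative in the relevant definition holds.
If $Y$ is countable, choose $k$ with $d_k=x_i$.
Otherwise choose $k$ with $\max\{a,y_i\}<d_k<x_i$.
In both cases $\{t:y_t\ge d_k\}$ is a finite subset of $\{t:x_t\ge d_k\}$, and $i$ belongs to the second set only.
Thus the profiles differ.
The second alternative is handled in the same way by an even coordinate.
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}
\label{P2}
Let $W$ be a monotone SWF satisfying AN, and let $(x,y)$ be an improvement that does not belong to $\cR_Y$.
Then $W(x')=W(y')$ for some copy $(x',y')$ of $(x,y)$.
\end{proposition}

\begin{proof}
The proof occupies Appendix \ref{app}.
\end{proof}

For upward closed axioms, monotonicity costs nothing.

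\begin{lemma}
\label{L4}
If some SWF satisfies AN and an upward closed Pareto axiom $\cR$, then some monotone SWF does.
\end{lemma}

\begin{proof}
Let $W$ be such a SWF.
Composing with $\arctan$, we may assume that it is bounded.
The functions
\[
W^-(x)=\sup\{W(z):z\in X,\ z\le x\},\qquad W^+(x)=\inf\{W(z):z\in X,\ z\ge x\}
\]
are monotone and satisfy AN.
If $(x,y)\in\cR$, upward closure gives $W^+(x)\ge W^-(y)$.
Also $W^-(x)\ge W(x)>W(y)\ge W^+(y)$.
Hence $W^-+W^+$ satisfies $\cR$.
\end{proof}

\begin{theorem}
\label{T1}
Let $Y\subset\R$ be non-empty and let $\cR$ be an invariant Pareto axiom on $X=Y^{\N}$.
The following are equivalent.
\begin{enumerate}
\item[(a)] Some monotone SWF satisfies AN and $\cR$.
\item[(b)] Some monotone, strongly anonymous and stationary SWF satisfies $\cR$.
\item[(c)] Either $Y$ is countable and $\cR\subset\mathrm{EP}$, or $Y$ is uncountable and $\cR\subset\mathrm{TP}$.
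\end{enumerate}
If $\cR$ is also upward closed, these are equivalent to
\begin{enumerate}
\item[(d)] Some SWF satisfies AN and $\cR$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{P1}, (c) implies (b), and (b) clearly implies (a).
Let $W$ be as in (a).
If $\cR$ contained an improvement outside $\cR_Y$, it would contain the copy given by Proposition \ref{P2}, and $W$ would violate $\cR$.
So (a) implies (c).
The last assertion follows from Lemma \ref{L4}.
\end{proof}

To see how the integers enter, we use the following observation.

\begin{lemma}
\label{L5}
Suppose that $Y$ contains no copy of $\Z$, and let $(x,y)$ be an improvement with set of beneficiaries $B$.
There are $i\in B$ and $a\in V(x,y)$ such that $y_j\le a<x_i$ for all $j\in B$, or $x_j\ge a>y_i$ for all $j\in B$.
\end{lemma}

\begin{proof}
Let $S=\{x_j:j\in B\}\cup\{y_j:j\in B\}$, and let $S'$ consist of the elements of $S$ that are neither first nor last in $S$.
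If $S'$ is empty, then $S$ has two elements, and we take $a=\min S$ and any $i\in B$.
Otherwise $S'$ has a first or a last element; by symmetry, suppose that it has a last element $a$.
Then exactly one element of $S$ exceeds $a$, namely the last element of $S$.
That element cannot be $y_j$ with $j\in B$, so it is $x_i$ for some $i\in B$.
The first alternative follows.
\end{proof}

\begin{corollary}
\label{C1}
Let $Y\subset\R$ have at least two elements.
\begin{enumerate}
\item[(a)] If $Y$ contains no copy of $\Z$, then $\mathrm{AWP}\subsetneq\mathrm{TP}\subset\mathrm{EP}$, and $W^{\ast}$ satisfies EP.
\item[(b)] If $Y$ contains a copy of $\Z$, then $\mathrm{WP}\not\subset\mathrm{EP}$, and no SWF satisfies AN and WP.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $Y$ is countable by Lemma \ref{L1}, and $\mathrm{AWP}\subset\mathrm{TP}$ by Lemma \ref{L5}.
Raising one coordinate of a constant stream gives an improvement in TP that is not in AWP.
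In case (b), let $(z_n)_{n\in\Z}$ be strictly increasing in $Y$, and let $t\mapsto n(t)$ be a bijection from $\N$ to $\Z$.
The improvement given by $y_t=z_{n(t)}$ and $x_t=z_{n(t)+1}$ lies in WP but not in EP.
Theorem \ref{T1} completes the proof.
\end{proof}

Corollary \ref{C1} contains the characterizations of \citet{dubeymitra2011} and \citet[Corollary 1]{dl2026}.
The impossibility theorems of \citet{basu2003} and \citet{crespo2009} also follow from Theorem \ref{T1}.
Indeed, for $a<b$, an improvement is not extremal if infinitely many generations stay at $a$, infinitely many stay at $b$, and the infinitely many others move from $a$ to $b$.

\begin{remark}
\label{R1}
Both parts of invariance are needed in Theorem \ref{T1}.
On $[0,1]$, the function $W^{\ast}$ responds to every permutation of the pair \eqref{E1}, because $1$ is rational.
So invariance under permutations alone is not enough.
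On a finite domain with at least two elements, lower asymptotic Pareto is invariant under relabellings and is not contained in EP.
Yet the limit inferior of the averages is monotone and satisfies it together with AN \citep{petri2019}.
Theorem \ref{T3}(b) below shows that (d) need not imply (c) for axioms that are not upward closed.
\end{remark}

\subsection{SWF for Pareto axioms given by coalitions}

Let $\cF$ be a non-empty family of non-empty subsets of $\N$.
The axiom \emph{$\cF$-Pareto} consists of the improvements whose set of beneficiaries contains a member of $\cF$.
Nothing else is assumed about $\cF$.
It may, for example, be defined by asymptotic density or consist of a single set.

For $S,T\subset\N$, write $S\sqsubset T$ if $S\setminus T$ is finite and $T\setminus S$ is infinite.
Let $q_1,q_2,\dots$ enumerate $\Q\cap(0,1)$ without repetitions.
For $r\in(0,1)$, let $S_r=\{n:q_n<r\}$.
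Let $T_r$ be obtained by adding to $S_r$ the indices of a sequence of rationals in $(r,1)$ that decreases strictly to $r$.
Then
\begin{equation}
\label{E2}
S_r\sqsubset T_r\sqsubset S_s\qquad\text{whenever }0<r<s<1.
\end{equation}
Chains of this kind underlie the arguments of \citet{basu2003} and \citet{crespo2009}.

\begin{lemma}
\label{L6}
Let $Y$ be infinite, and let $F\subset\N$ be non-empty with infinite complement.
If a SWO $\succcurlyeq$ satisfies AN and $\{F\}$-Pareto, there are streams $\xi^S\in X$, for $S\subset\N$, such that $S\sqsubset T$ implies $\xi^T\succ\xi^S$.
\end{lemma}

\begin{proof}
Suppose first that $Y$ contains a strictly increasing sequence, which we identify with $\N_0$.
Label the dates outside $F$ bijectively by the pairs of integers $(n,k)$ with $0\le k<n$.
Put $\nu_S(n)=|S\cap\{1,\dots,n\}|$, and define
\[
\xi^S_t=\nu_S(t)\quad(t\in F),\qquad
\xi^S_{(n,k)}=\begin{cases}n&\text{if }k<\nu_S(n),\\0&\text{otherwise.}\end{cases}
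\]
Let $S\sqsubset T$, so that $\nu_S(n)<\nu_T(n)\le n$ for almost all $n$.
Call a date $t$ \emph{bad} if $\xi^T_t<\xi^S_t$, or if $t\in F$ and $\xi^T_t=\xi^S_t$.
There are finitely many bad dates.
For every large $n$, the date $(n,\nu_S(n))$ has utility $0$ in $\xi^S$ and $n$ in $\xi^T$.
In $\xi^T$, exchange each bad date $t$ with a separate date of this form having $n>\xi^S_t$.
The resulting stream is at least $\xi^S$ everywhere and exceeds it on $F$.
Hence $\xi^T\succ\xi^S$.

Otherwise $Y$ contains a strictly decreasing sequence.
Apply the first case to the SWO on $(-Y)^{\N}$ given by $u\succcurlyeq' v\iff -v\succcurlyeq-u$, obtaining streams $\zeta^S$.
The streams $\xi^S=-\zeta^{\N\setminus S}$ have the required property.
\end{proof}

A collection $\Gamma$ of infinite subsets of $\N$ is \emph{non-Ramsey} if every infinite subset of $\N$ has an infinite subset in $\Gamma$ and an infinite subset outside $\Gamma$.
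As in \citet{lauwers2010} and \citet{dl2026}, a SWO is called \emph{non-constructive} if its existence entails that of a non-Ramsey collection.
We use the result of \citet[Theorem 1]{dubey2011} that, when $Y$ contains a copy of $\Z$, every SWO satisfying AN and WP is non-constructive.

\begin{theorem}
\label{T2}
Let $Y\subset\R$ be infinite, and let $\cF$ be a non-empty family of non-empty subsets of $\N$.
Some SWF satisfies AN and $\cF$-Pareto if and only if every member of $\cF$ is cofinite and $Y$ contains no copy of $\Z$.
When this condition holds, $W^{\ast}$ is such a SWF.
When it fails, every SWO satisfying AN and $\cF$-Pareto is non-constructive.
\end{theorem}

\begin{proof}
If the condition holds, $\cF$-Pareto is contained in AWP, and Corollary \ref{C1}(a) applies.
Since $\cF$-Pareto always contains WP, the case where $Y$ contains a copy of $\Z$ follows from Corollary \ref{C1}(b) and the result just quoted.

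It remains to consider a family with a member $F$ whose complement is infinite.
Let $\succcurlyeq$ satisfy AN and $\cF$-Pareto, and take the streams of Lemma \ref{L6}.
If $W$ represented $\succcurlyeq$, then \eqref{E2} would give $W(\xi^{S_r})<W(\xi^{T_r})<W(\xi^{S_s})$ for $r<s$, contrary to Lemma \ref{L3}.

To obtain a non-Ramsey collection, we use the alternating intervals of \citet{lauwers2010}.
Abbreviate $\xi^S$ to $S$ in comparisons, and write $S^c=\N\setminus S$.
For an infinite set $A=\{a_1<a_2<\cdots\}\subset\N$, let $Z(A)=\N\cap\bigcup_k[a_{2k-1},a_{2k})$.
Put
\[
\Gamma=\{A:Z(A)\succ Z(A)^c\}.
\]
Given an infinite set $G=\{g_1<g_2<\cdots\}\subset\N$ and $i\in\{0,1,2\}$, let $C_i$ be the union of the sets $\N\cap[g_k,g_{k+1})$ with $k\equiv i\pmod 3$.
Let $D_0=C_1\cup C_2$ and $D_1=C_0\cup C_2$.
Each of $C_0,C_1,D_0,D_1$ equals $Z(A)$ for some infinite $A\subset G$.
If all infinite subsets of $G$ were in $\Gamma$, Lemma \ref{L6} would give
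\[
C_0\succ C_0^c\succ C_1\succ C_1^c\succ C_0.
\]
If none were in $\Gamma$, it would give
\[
D_0^c\succcurlyeq D_0\succ D_1^c\succcurlyeq D_1\succ D_0^c.
\]
Both are impossible, so $\Gamma$ is non-Ramsey.
\end{proof}

\subsection{SWF for Pareto axioms given by numbers of beneficiaries}

Let $\cG$ be a family of non-empty subsets of $\N$ that is closed under all permutations of $\N$.
Membership in $\cG$ then depends only on the sizes of a set and of its complement.
\emph{Exact $\cG$-Pareto} consists of the improvements with $B(x,y)\in\cG$.
This axiom need not be upward closed, so non-monotone SWFs may achieve more than monotone ones.

The basic example is due to \citet{basu2007} and uses the axiom of choice.
From each class of streams that agree at almost all dates, choose a representative, and let $\bar x$ represent the class of $x$.
Then
\[
W_0(x)=\frac12+\frac14\arctan\sum_{t}(x_t-\bar x_t)
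\]
takes values in $[0,1]$ and satisfies AN and finite Pareto.
As they do, we use this function to break the ties of a criterion with countably many values.

\begin{theorem}
\label{T3}
Let $Y\subset\R$ have at least two elements, and let $\cG$ be a family of non-empty subsets of $\N$ closed under all permutations.
Put $M=\{|\N\setminus G|:G\in\cG\text{ is cofinite}\}$.
\begin{enumerate}
\item[(a)] If some member of $\cG$ is neither finite nor cofinite, no SWF satisfies AN and exact $\cG$-Pareto.
\end{enumerate}
Suppose instead that every member of $\cG$ is finite or cofinite.
\begin{enumerate}
\item[(b)] If $M$ is empty, such a SWF exists.
\item[(c)] If $M$ is non-empty, and either $M$ is finite or $\cG$ has no finite member, such a SWF exists if and only if $Y$ contains no copy of $\Z$.
\item[(d)] If $M$ is infinite and $\cG$ has a finite member, such a SWF exists if and only if $Y$ embeds in $\omega+1+\omega^{\ast}$.
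\end{enumerate}
In particular, some SWF satisfies AN, AWP and finite Pareto if and only if $Y$ embeds in $\omega+1+\omega^{\ast}$.
\end{theorem}

Parts (a) and (b) are essentially due to \citet{crespo2009} and \citet{basu2007}. We include them to complete the classification.

\begin{proof}
\textbf{Part (a).}
Here $\cG$ contains every infinite set with infinite complement.
Suppose that $W$ satisfies the two axioms.
Fix $a<b$ in $Y$, and write $W(S)$ for the value of the stream equal to $b$ on $S$ and to $a$ elsewhere.
For $r<s$, \eqref{E2} shows that a finite permutation turns $S_s$ into a set $S'\supset T_r$ with $S'\setminus T_r$ infinite.
The infinite sets $T_r\setminus S_r$ and $S'\setminus T_r$ both miss the infinite set $S_r$.
Hence $W(S_r)<W(T_r)<W(S')=W(S_s)$, contrary to Lemma \ref{L3}.

\medskip\noindent\textbf{Part (b).}
Take $W_0$.

\medskip\noindent\textbf{Part (c).}
If $W$ satisfies the two axioms and $m\in M$, fixing the first $m$ coordinates gives a SWF satisfying AN and WP.
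So the condition is necessary, by Corollary \ref{C1}(b).

Conversely, let $Y$ contain no copy of $\Z$.
If $\cG$ has no finite member, take $W^{\ast}$.
Otherwise let $m=\max M$.
After an increasing relabelling, we may assume that $Y$ is bounded.
Its closure is countable.
For if not, the closure would contain a strictly increasing family $(z_n)_{n\in\Z}$ by Lemma \ref{L1}, and one point of $Y$ from each interval $(z_{2n-1},z_{2n+1})$ would give a copy of $\Z$.
Therefore the monotone and anonymous function
\[
\Sigma(x)=\sum_{k=1}^{m+1}\Big(\sup_{|T|=k}\ \min_{t\in T}x_t+\inf_{|T|=k}\ \max_{t\in T}x_t\Big),
\]
where $T$ ranges over subsets of $\N$, takes countably many values.

Let $(x,y)$ have at most $m$ non-beneficiaries, and take $i$ and $a$ from Lemma \ref{L5}.
Under the first alternative, the number $\ell$ of coordinates of $y$ above $a$ is at most $m$, while $x$ has at least $\ell+1$ such coordinates.
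The supremum with $k=\ell+1$ is therefore at most $a$ for $y$ and greater than $a$ for $x$.
The second alternative is symmetric.
Thus $\Sigma(x)>\Sigma(y)$.
By Lemma \ref{L2}, the lexicographic comparison of the pairs $(\Sigma(x),W_0(x))$ is represented by a SWF, and this SWF satisfies both axioms.

\medskip\noindent\textbf{Part (d), sufficiency.}
We may take $Y=Y_0$.
This set is compact and countable, so $\Lambda(x)=\liminf x_t+\limsup x_t$ takes countably many values.
Put $W_1(x)=W^{\ast}(x)$ if $x_t\to0$, and $W_1(x)=W_0(x)$ otherwise.
By Lemma \ref{L2}, some SWF represents the lexicographic comparison of the pairs $(\Lambda(x),W_1(x))$. It satisfies AN.

Let $(x,y)$ be an improvement with $B(x,y)$ finite or cofinite.
If $\Lambda(x)>\Lambda(y)$, we are done.
Otherwise $x$ and $y$ have the same limit inferior and the same limit superior.
Suppose that both limits are $0$.
Any beneficiary $i$ has $x_i>0$ or $y_i<0$, so $(x,y)\in\mathrm{EP}$ and $W_1(x)>W_1(y)$.
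Suppose instead that one of the limits is $\lambda\ne0$, an isolated point of $Y_0$.
If $\lambda$ is the limit superior, then $y_t=\lambda$ infinitely often and $x_t\le\lambda$ for almost all $t$.
So there are infinitely many non-beneficiaries, and the same follows symmetrically if $\lambda$ is the limit inferior.
Hence $B(x,y)$ is finite, and $W_1(x)=W_0(x)>W_0(y)=W_1(y)$.

\medskip\noindent\textbf{Part (d), necessity.}
Suppose that $W$ satisfies the two axioms.
Call an improvement $(w,u)$ \emph{wide} if $Y\cap(u_t,w_t)\ne\varnothing$ for almost all $t$.
We claim that $W(w)>W(u)$ for every wide improvement.
Let $J$ be its finite set of non-beneficiaries.
Since $M$ is infinite, there are $m\in M$ and disjoint sets $J_1,J_2$ of beneficiaries, each of size $m-|J|$, such that $Y\cap(u_t,w_t)\ne\varnothing$ for all $t\notin J\cup J_1$.
Choose $v\in X$ equal to $u$ on $J\cup J_1$, equal to $w$ on $J_2$, and strictly between $u$ and $w$ elsewhere.
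Both $(v,u)$ and $(w,v)$ have exactly $m$ non-beneficiaries, which proves the claim.

Assume that $Y$ does not embed in $\omega+1+\omega^{\ast}$.
The elements of $Y$ with finitely many predecessors form an initial segment that is finite or of type $\omega$.
Those with finitely many successors form a final segment that is finite or of type $\omega^{\ast}$.
So there are two elements $a<b$ of $Y$ in neither segment.
For each $n\in\N$, choose levels in $Y$ with
\[
l_{n,0}<\dots<l_{n,n-1}<a<b<h_{n,0}<\dots<h_{n,n-1}.
\]
For $r\in(0,1)$, put $z^r_n=h_{n,\lfloor rn\rfloor}$ if $n\in S_r$, and $z^r_n=l_{n,\lfloor rn\rfloor}$ otherwise.
If $r<s$, then $(z^s,z^r)$ is a wide improvement.

Let $k$ be the size of a finite member of $\cG$.
Put $y^r=(a,\dots,a,z^r)$ and $x^r=(b,\dots,b,z^r)$, with $k$ initial terms in each, so that $W(y^r)<W(x^r)$.
For $r<s$, exchange the first $k$ coordinates of $y^s$ with $k$ of its entries $z^s_n$ having $n\in S_s\setminus S_r$.
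Since $z^r_n<a<b<z^s_n$ for these $n$, the resulting stream is a wide improvement on $x^r$.
Hence $W(x^r)<W(y^s)$, contrary to Lemma \ref{L3}.
\end{proof}

\section{Conclusion}
\label{sec:4}

Among ordinal and date-neutral Pareto axioms, there is a strongest one that a monotone anonymous SWF can satisfy.
It is EP on countable domains and TP on uncountable domains, and it can be combined with strong anonymity and stationarity.
The restriction found by \citet{dl2026} describes exactly the domains on which every improvement covered by AWP is extremal.
Table \ref{tab1} collects the main cases.

\begin{table}[!ht]
\centering
\caption{Existence of anonymous social welfare functions when $|Y|\ge2$}
\label{tab1}
{\small
\begin{tabular}{lll}
\toprule
Requirement & Exact condition & Source\\
\midrule
Monotone, invariant $\cR$ ($Y$ countable) & $\cR\subset\mathrm{EP}$ & Theorem \ref{T1}\\
Monotone, invariant $\cR$ ($Y$ uncountable) & $\cR\subset\mathrm{TP}$ & Theorem \ref{T1}\\
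$\cF$-Pareto ($Y$ infinite) & no copy of $\Z$, and & Theorem \ref{T2}\\
 & all $F\in\cF$ cofinite & \\
AWP and finite Pareto & $Y$ embeds in $\omega+1+\omega^{\ast}$ & Theorem \ref{T3}\\
WP and finite Pareto & no copy of $\Z$ & Theorem \ref{T3}\\
\bottomrule
\end{tabular}}
\end{table}

Theorem \ref{T2} does not extend to finite domains, as the example of \citet{petri2019} shows.
We leave open the description of the families $\cF$ for which $\cF$-Pareto is attainable when $Y$ is finite.

\appendix
\section{Proof of Proposition \ref{P2}}
\label{app}

A set $U\subset\R$ is an \emph{upper set} if $a\in U$ and $b\ge a$ imply $b\in U$. Its complement is a \emph{lower set}.
We begin with a test for dominance up to a finite permutation.

\begin{lemma}
\label{L7}
Let $u,v\in\R^{\N}$ satisfy $u_t\le v_t$ for almost all $t$, and put
\[
\Delta_n(U)=|\{t\le n:v_t\in U\}|-|\{t\le n:u_t\in U\}|.
\]
Suppose that, for each upper set $U$, we have $\Delta_n(U)\ge0$ for almost all $n$.
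Then $u\le v_\tau$ for some finite permutation $\tau$.
\end{lemma}

\begin{proof}
Choose $N$ with $u_t\le v_t$ for $t>N$.
For every upper set $U$, the number $\Delta_n(U)$ is non-decreasing in $n\ge N$.
Suppose that for each $n\ge N$ there is $c_n\in\R$ with $\Delta_n([c_n,\infty))<0$.
Along a monotone subsequence of $(c_n)$, the indicators of $[c_n,\infty)$ converge pointwise to the indicator of an upper set $U$.
For fixed $m\ge N$ and large $n$ in the subsequence,
\[
\Delta_m(U)=\Delta_m([c_n,\infty))\le\Delta_n([c_n,\infty))<0.
\]
This contradicts the hypothesis.
So for some $n\ge N$ we have $\Delta_n([c,\infty))\ge0$ for all $c\in\R$.
It follows that, for each $k\le n$, the $k$-th largest of $v_1,\dots,v_n$ is at least the $k$-th largest of $u_1,\dots,u_n$.
Matching these terms defines $\tau$.
\end{proof}

Now fix $W$ and $(x,y)$ as in Proposition \ref{P2}, and write $B=B(x,y)$ and $V=V(x,y)$.
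Whatever the cardinality of $Y$, the pair $(x,y)$ is not in TP.

If $Y$ is countable, put $\widetilde Y=Y$ and let $e:V\to\widetilde Y$ be the inclusion.
If $Y$ is uncountable, take $\widetilde Y$ from Lemma \ref{L1}, transfer $W$ to $\widetilde Y^{\N}$ along the embedding of $\widetilde Y$ in $Y$, and fix a strictly increasing map $e:V\to\Q\cap(0,1)$.
In either case it suffices to find a strictly increasing $\phi:V\to\widetilde Y$ and a permutation $\pi$ with $W(\phi(x_\pi))=W(\phi(y_\pi))$.

\subsection{The two ends of the improvement}

Define
\begin{align*}
P^+&=\{a\in V:y_j\ge a\text{ for only finitely many }j\},\\
P^-&=\{a\in V:x_j\le a\text{ for only finitely many }j\}.
\end{align*}
These are a final and an initial segment of $V$, possibly empty.
Since $(x,y)\notin\mathrm{TP}$,
\begin{equation}
\label{E3}
P^+\subset[x_i,\infty)\quad\text{and}\quad P^-\subset(-\infty,y_i]\qquad\text{for every }i\in B.
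\end{equation}
Fix $i_0\in B$ and a real number $c\in(y_{i_0},x_{i_0})$, taking $c\in V$ if this is possible.
Put $V^+=V\cap(c,\infty)$ and $V^-=V\cap(-\infty,c)$.
By \eqref{E3}, $P^+\subset V^+$ and $P^-\subset V^-$.

At the upper end, exactly one of the following cases occurs.

\begin{itemize}
\item \textbf{Case I.}
No beneficiary $i$ has $x_i\in P^+$, and only finitely many indices $i$ have $x_i\in P^+$.

\item \textbf{Case II.}
No beneficiary $i$ has $x_i\in P^+$, but infinitely many indices $i$ do.
Then $x_i=y_i$ whenever either number lies in $P^+$.
By the definition of $P^+$, it follows that $P^+=\{b_1>b_2>\cdots\}$ and that each $b_k$ occurs at finitely many indices.

\item \textbf{Case III.}
Some beneficiary $i$ has $x_i\in P^+$.
Then $(x,y)\in\mathrm{EP}$, so $Y$ is uncountable.
Put $b=x_i$.
By \eqref{E3}, $b=\min P^+$ and no beneficiary ends above $b$.
Since $b\in P^+$, only finitely many non-beneficiaries lie above $b$.
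Since $(x,y)\notin\mathrm{TP}$, for each $a\in V$ with $a<b$ there are infinitely many $j$ with $y_j>a$, and hence with $a<y_j<b$.
Take $a=c$ if $c\in V$, and $a=y_{i_0}$ otherwise; in the latter case $V\cap(y_{i_0},c]$ is empty.
We conclude that $V\cap(c,b)$ is non-empty and has no last element.
\end{itemize}

Next we choose infinite sets $H,L\subset\N$ with the following properties.
\begin{itemize}
\item[(H)] An upper set that contains $y_j$ for infinitely many $j$ contains $y_h$ for almost all $h\in H$.
\item[(L)] A lower set that contains $x_j$ for infinitely many $j$ contains $x_l$ for almost all $l\in L$.
\end{itemize}
Let $\lambda=\limsup y_j\in[-\infty,\infty]$.
Every upper set as in (H) contains $(\lambda,\infty)$, so we may take $H=\{j:y_j>\lambda\}$ if this set is infinite.
Failing that, we may take $H=\{j:y_j=\lambda\}$ if this set is infinite, because every such upper set then contains some $y_j\le\lambda$.
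In the remaining case every such upper set contains some $y_j<\lambda$, and we let $H$ index a subsequence of $y$ tending to $\lambda$.
The set $L$ is obtained symmetrically.

\subsection{The permutations}

We build permutations $\pi_r$, for $r\in(0,1)$, from a sequence of rows numbered $t=1,2,\dots$.
At stage $n=1,2,\dots$ we add $2^n$ rows, each a list $(j_0,\dots,j_{2^n-1})$ of indices.
If this list is row $t$, we set
\[
\pi_r(t)=j_{\lfloor 2^nr\rfloor}.
\]
An index is \emph{new} if it has not yet been entered in any row, including the row under construction.

The rows of stage $n$ are built one after another, one for each position $k=0,\dots,2^n-1$.
All $r$ with $\lfloor2^nr\rfloor=k$ share the values of $\pi_r$ defined so far.
If $n$ is not among these values, start the row by entering $n$ in position $k$.
Otherwise enter a new index there.
Then fill the remaining positions one at a time, working outward from $k$, according to two rules.
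\begin{itemize}
\item An entry added on the left is a new index $l\in L$ such that $x_l\le y_j$ for every $j$ already in the row with $y_j\notin P^-$.
\item An entry added on the right is a new index $h\in H$ such that $x_i\le y_h$ for every $i$ already in the row with $x_i\notin P^+$.
\end{itemize}
If $x_i\notin P^+$, then (H) gives $x_i\le y_h$ for almost all $h\in H$.
So the second rule can always be followed, and by (L) so can the first.

No $\pi_r$ takes a value twice, and every $\pi_r$ has taken the value $n$ by the end of stage $n$.
Thus each $\pi_r$ is a permutation.
Let $E_n$ be the finite set of indices entered at stage $n$.
Indices below $n$ are no longer new at that stage, so
\begin{equation}
\label{E4}
\min E_n\ge n.
\end{equation}

\subsection{The relabellings}

\begin{lemma}
\label{L8}
There are an uncountable set $A^+\subset(0,1)$ and strictly increasing maps $\psi_r:V^+\to\widetilde Y$, for $r\in A^+$, with values in $e(V^+)$ in Cases I and II and in $(1,\infty)$ in Case III, such that the following holds whenever $r<s$ in $A^+$.
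We have $\psi_r\le\psi_s$, and the conditions
\[
y_h\in V^+\quad\text{and}\quad\psi_r(x_i)\le\psi_s(y_h)
\]
are satisfied
\begin{enumerate}
\item[(i)] for all $i\in E_n$ with $x_i\in P^+$ and all $h\in E_n\cap H$, provided that $n$ is large enough;
\item[(ii)] for each $i\in B$ with $x_i\in P^+$ and almost all $h\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Case I.}
Take $A^+=(0,1)$ and let $\psi_r$ be the restriction of $e$.
Condition (ii) is vacuous, and by \eqref{E4} so is (i) for large $n$.

\medskip\noindent\textbf{Case II.}
Condition (ii) is again vacuous.
Let $K_n=\{k:b_k=y_i\text{ for some }i\in E_n\}$.
Each $K_n$ is finite, and by \eqref{E4} each $k$ lies in finitely many of these sets.
We can therefore choose integers $1=N_1<N_2<\cdots$ with $N_{m+1}\ge2N_m$, such that every $K_n$ with an element below $N_m$ lies entirely below $N_{m+1}$.
Define $m(k)$ by $N_{m(k)}\le k<N_{m(k)+1}$.
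Then $m(k')\le m(k)+1$ whenever $k$ and $k'$ lie in the same $K_n$.

For $r\in A^+=(0,1)$, put
\[
g_r(k)=k+N_{\lceil m(k)/r\rceil},\qquad \psi_r(b_k)=e(b_{g_r(k)}),
\]
and let $\psi_r=e$ on $V^+\setminus P^+$.
The number $g_r(k)$ is strictly increasing in $k$ and non-increasing in $r$.
Since $P^+$ is a final segment of $V^+$, the map $\psi_r$ is strictly increasing, and $\psi_r\le\psi_s$ for $r<s$.

Fix $r<s$, let $k,k'\in K_n$, and put $\mu=\lceil m(k')/s\rceil\ge m(k')$.
If $n$ is large, then $m(k)$ is large for every $k\in K_n$, and so
\[
\mu\le\frac{m(k)+1}{s}+1\le\frac{m(k)}{r}-2.
\]
Consequently
\[
g_s(k')=k'+N_\mu<2N_{\mu+1}\le N_{\mu+2}<g_r(k),
\]
which gives $\psi_r(b_k)<\psi_s(b_{k'})$.
By (H), applied to $\bigcup_k[b_k,\infty)$, we have $y_h\in P^+$ for almost all $h\in H$.
Together with \eqref{E4}, this proves (i).

\medskip\noindent\textbf{Case III.}
Put $c_0=c$, and choose a sequence $c_1<c_2<\cdots$ in $V\cap(c,b)$ that is cofinal in this set.
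The set $A^+=\{r\in(0,1):3+r\in\widetilde Y\}$ is uncountable.
For $r\in A^+$ and $a\in V^+$, define
\[
\psi_r(a)=\begin{cases}
3+2^{-k}\big(\lfloor2^kr\rfloor-2+e(a)\big)&\text{if }c_{k-1}<a\le c_k,\\
3+r&\text{if }a=b,\\
4+e(a)&\text{if }a>b.
\end{cases}
\]
All values exceed $1$, and all except possibly $3+r$ are rational, so they lie in $\widetilde Y$.
They are non-decreasing in $r$.
On the $k$-th block,
\begin{equation}
\label{E5}
3+r-3\cdot2^{-k}<\psi_r(a)<3+r.
\end{equation}
Moreover, $2^{-k-1}(\lfloor2^{k+1}r\rfloor-2)\ge2^{-k}(\lfloor2^kr\rfloor-1)$, so the values on each block exceed those on the preceding block.
Thus $\psi_r$ is strictly increasing.

Given $r<s$, \eqref{E5} provides $k\ge1$ with $\psi_s(c_k)>3+r=\psi_r(b)$.
Since $c_k\notin P^+$, (H) gives $y_h\ge c_k$ for almost all $h\in H$.
For these $h$ we have $y_h\in V^+$ and $\psi_r(b)<\psi_s(y_h)$.
Finally, $x_i\in P^+$ implies $x_i=b$ if $i\in B$ or if $i$ is large.
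This proves (ii) and, by \eqref{E4}, (i).
\end{proof}

The proof of Lemma \ref{L8} used nothing about the sets $E_n$ except their finiteness and \eqref{E4}.
We may therefore apply it to the reflected improvement $(1-y,1-x)$, with $1-\widetilde Y$, $1-c$, $L$ and $a\mapsto1-e(1-a)$ in place of $\widetilde Y$, $c$, $H$ and $e$.
If $\widehat\psi_r$ are the resulting maps, put $\chi_\rho(a)=1-\widehat\psi_{1-\rho}(1-a)$.
This gives an uncountable set $A^-\subset(0,1)$ and strictly increasing maps $\chi_\rho:V^-\to\widetilde Y$, for $\rho\in A^-$.
Their values lie in $e(V^-)$ or, only when $Y$ is uncountable, in $(-\infty,0)$.
For $\rho<\sigma$ in $A^-$ we have $\chi_\rho\le\chi_\sigma$, and the conditions $x_l\in V^-$ and $\chi_\rho(x_l)\le\chi_\sigma(y_j)$ are satisfied
\begin{enumerate}
\item[(i$'$)] for all $j\in E_n$ with $y_j\in P^-$ and all $l\in E_n\cap L$, provided that $n$ is large enough;
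\item[(ii$'$)] for each $j\in B$ with $y_j\in P^-$ and almost all $l\in L$.
\end{enumerate}

For $\theta=(\rho,r)\in A^-\times A^+$, let $\phi_\theta$ equal $\chi_\rho$ on $V^-$ and $\psi_r$ on $V^+$, and put $\phi_\theta(c)=e(c)$ if $c\in V$.
The stated ranges show that $\phi_\theta:V\to\widetilde Y$ is strictly increasing.
Define
\[
x^\theta=\phi_\theta(x_{\pi_r}),\qquad y^\theta=\phi_\theta(y_{\pi_r}).
\]

\subsection{Comparison of the copies}

\begin{lemma}
\label{L9}
Let $\theta=(\rho,r)$ and $\eta=(\sigma,s)$ belong to $A^-\times A^+$, with $\rho<\sigma$ and $r<s$.
Then $x^\theta\le(y^\eta)_\tau$ for some finite permutation $\tau$.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma \ref{L7} for $u=x^\theta$ and $v=y^\eta$.
Note that $\phi_\theta\le\phi_\eta$.

Let row $t$ belong to a large stage $n$.
Then $i=\pi_r(t)$ stands to the left of $j=\pi_s(t)$ in that row.
Suppose that $j$ was entered after $i$.
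It was then added on the right, so $j\in H$.
If $x_i\notin P^+$, the rule for such entries gives $x_i\le y_j$, and hence $\phi_\theta(x_i)\le\phi_\eta(y_j)$.
If $x_i\in P^+$, the last inequality follows from Lemma \ref{L8}(i).
If instead $i$ was entered after $j$, it was added on the left, and the same inequality follows from the other rule and (i$'$).
Thus $u_t\le v_t$ for almost all $t$.

Let $U$ be an upper set.
We claim that, in $\N_0\cup\{\infty\}$,
\begin{equation}
\label{E6}
|\{t:u_t\in U\}|\le|\{t:v_t\in U\}|,\qquad |\{t:v_t\notin U\}|\le|\{t:u_t\notin U\}|.
\end{equation}
These counts do not depend on the permutations.
Suppose that $\phi_\theta(x_i)\in U$ for some $i\in B$.
Then $\phi_\theta(x_i)\le\phi_\eta(y_h)$ for almost all $h\in H$, by (H) if $x_i\notin P^+$ and by Lemma \ref{L8}(ii) otherwise.
So the right side of the first inequality is infinite.
If there is no such beneficiary, then $\phi_\theta(x_i)\in U$ implies $x_i=y_i$, and hence $\phi_\eta(y_i)\in U$.
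This proves the first inequality.
The second follows symmetrically from (L) and (ii$'$).

If either left side in \eqref{E6} is finite, then $\Delta_n(U)\ge0$ for almost all $n$.
Suppose that both are infinite.
By \eqref{E6}, $\phi_\eta(y_j)\in U$ for infinitely many $j$.
Applying (H) to the upper set generated by $\phi_\eta^{-1}(U)$, we get $\phi_\eta(y_h)\in U$ for almost all $h\in H$.
Likewise $\phi_\theta(x_l)\notin U$ for almost all $l\in L$.
Every large stage $n$ has a row $t$ whose starting position lies strictly between $\lfloor2^nr\rfloor$ and $\lfloor2^ns\rfloor$.
For this row, $\pi_r(t)\in L$ and $\pi_s(t)\in H$, and both indices are at least $n$.
Hence $u_t\notin U$ and $v_t\in U$ for infinitely many $t$.
As $u_t\le v_t$ for almost all $t$, it follows that $\Delta_n(U)\to\infty$.
Lemma \ref{L7} now applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
By monotonicity, $W(y^\theta)\le W(x^\theta)$ for every $\theta\in A^-\times A^+$.
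By Lemma \ref{L9}, monotonicity and AN, we have $W(x^\theta)\le W(y^\eta)$ whenever both coordinates of $\theta$ are smaller than those of $\eta$.
Lemma \ref{L3} therefore yields $\theta$ with $W(x^\theta)=W(y^\theta)$.
This pair, read in $Y$ through the embedding of $\widetilde Y$, is the required copy of $(x,y)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asheim et~al.(2022)]{akz2022}
Asheim, G.~B., Kamaga, K., and Zuber, S. (2022).
Maximal sensitivity under strong anonymity.
\emph{Journal of Mathematical Economics}, 103, 102768.

\bibitem[Basu and Mitra(2003)]{basu2003}
Basu, K. and Mitra, T. (2003).
Aggregating infinite utility streams with intergenerational equity: the impossibility of being Paretian.
\emph{Econometrica}, 71, 1557--1563.

\bibitem[Basu and Mitra(2007)]{basu2007}
Basu, K. and Mitra, T. (2007).
Possibility theorems for equitably aggregating infinite utility streams.
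In J.~Roemer and K.~Suzumura (eds.), \emph{Intergenerational Equity and Sustainability}, Chapter 5. Palgrave Macmillan.

\bibitem[Chambers(2009)]{chambers2009}
Chambers, C.~P. (2009).
Intergenerational equity: sup, inf, lim sup, and lim inf.
\emph{Social Choice and Welfare}, 32, 243--252.

\bibitem[Crespo et~al.(2009)]{crespo2009}
Crespo, J.~A., N\'u\~nez, C., and Rinc\'on-Zapatero, J.~P. (2009).
On the impossibility of representing infinite utility streams.
\emph{Economic Theory}, 40, 47--56.

\bibitem[Dubey(2011)]{dubey2011}
Dubey, R.~S. (2011).
Fleurbaey--Michel conjecture on equitable weak Paretian social welfare order.
\emph{Journal of Mathematical Economics}, 47, 434--439.

\bibitem[Dubey and Laguzzi(2026)]{dl2026}
Dubey, R.~S. and Laguzzi, G. (2026).
A social welfare function satisfying anonymity and almost weak Pareto.
arXiv:2610.05253.

\bibitem[Dubey et~al.(2021)]{dlr2021}
Dubey, R.~S., Laguzzi, G., and Ruscitti, F. (2021).
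On social welfare orders satisfying anonymity and asymptotic density-one Pareto.
arXiv:2008.05879.

\bibitem[Dubey et~al.(2026)]{dlr2026}
Dubey, R.~S., Laguzzi, G., and Ruscitti, F. (2026).
The existence of anonymous, stationary, monotone social welfare functions satisfying restricted dominance: an answer to an open question in intergenerational equity.
arXiv:2610.38824.

\bibitem[Dubey and Mitra(2011)]{dubeymitra2011}
Dubey, R.~S. and Mitra, T. (2011).
On equitable social welfare functions satisfying the weak Pareto axiom: a complete characterization.
\emph{International Journal of Economic Theory}, 7, 231--250.

\bibitem[Lauwers(2010)]{lauwers2010}
Lauwers, L. (2010).
Ordering infinite utility streams comes at the cost of a non-Ramsey set.
\emph{Journal of Mathematical Economics}, 46, 32--37.

\bibitem[Petri(2019)]{petri2019}
Petri, H. (2019).
Asymptotic properties of welfare relations.
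\emph{Economic Theory}, 67, 853--874.

\end{thebibliography}

\end{document}
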